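\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Conf}{Conf}
\DeclareMathOperator{\SE}{SE}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Orth}{O}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Case-Free Proof of Uniqueness for the\\ Distance--Volume Descriptor of Atomistic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A molecular descriptor is complete if it identifies two systems exactly when they differ by a proper rigid motion and a relabeling. The uniqueness theorem of \citet{khorana2024} states that a descriptor $\Phi^\star$ formed from distances, signed volumes and atom types is complete on every configuration. Their argument cites Noether's finiteness theorem and the Schoenberg--Young--Householder theorem, obtains an isometry that may reverse orientation, and corrects it in the coplanar case. We prove the same statement without either theorem, without reflections, and without dividing configurations into cases. Once two atoms are placed on the vertical axis of $\CC\times\R$, the distances and volumes give the heights of all atoms and the matrix $zz^*$ of their horizontal coordinates. One line of algebra then shows that two aligned configurations with the same data coincide.
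\end{abstract}

\section{Introduction}
Interatomic distances do not distinguish a chiral molecule from its mirror image, and signed volumes supply the missing information. This suggests a proof of completeness in two stages: recover the shape from the distances, then recover the handedness from the volumes. The division has a cost. The first stage needs a congruence theorem for the full group $\Orth(3)$, and the second needs a separate argument for flat molecules, whose volumes all vanish. We avoid both by using distances and volumes together, as the real and imaginary parts of one complex number.

\paragraph{What is proved.} Our subject is the main uniqueness result of \citet[Definition~2.19 and Theorem~2.20]{khorana2024}, restated as Theorem~\ref{thm:unique}. We prove it for every number of atoms, all real atom types, every admissible choice of the polynomials defining $\Phi^\star$, and all configurations, including collinear, coplanar and symmetric ones. We also prove that such polynomials exist, which the original definition takes from invariant theory. The proof invokes no result from the literature.

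\paragraph{Distance geometry and complete descriptors.} That labeled distances determine a point set up to isometry is classical \citep{schoenberg1935,young1938}, as is the use of inner products and determinants for $\SO(3)$ \citep{weyl1939}. Recent treatments still distinguish configurations by their dimension. \citet{hordan2026} pass from orthogonal to special orthogonal invariants by a split on rank, and \citet{hordan2024} use a frame that exists only for non-collinear point sets. Section~\ref{section:comparison} compares these routes with ours.

\paragraph{Complex coordinates and orbit products.} The tools we use are known. Writing a planar configuration as a complex vector $z$, and aligning two such vectors by a phase, is standard in shape analysis \citep{kendall1984}. The matrix $zz^*$ as an invariant of planar rotations appears in \citet{borcea2002}, \citet{montgomery2015} and \citet{bokman2022}. Fixing an axis to reduce $\SO(3)$ to $\SO(2)$ is used for convolutions by \citet{passaro2023}. It is also used by \citet{sanchez2026}, whose canonicalization by heights and planar projections is the construction closest to ours. Our separating polynomials are a real sum-of-squares variant of the resolvent of \citet{noether1916}, whose direct use for separation is presented by \citet[Theorem~3.1]{kemper2024}. What we contribute is the combination of these tools into a proof with no exceptional configurations.

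\subsection{Contributions}
\begin{itemize}
\item We replace the congruence theorem and the orientation argument by one identity, equation~\eqref{eq:read}, followed by the expansion of a squared norm. Every motion in the proof is proper, and the same computation applies to every configuration.
\item We replace the appeal to finite generation by an explicit polynomial, equation~\eqref{eq:orbit}, whose separating property is checked by evaluating it at one point.
\end{itemize}

\section{Core methods and representation}
\label{section:core}

\begin{remark}[Notation]
Atoms are indexed by $j,k,a,b,c$, and $\ii$ is the imaginary unit. We identify $\R^3$ with $\CC\times\R$ by $(p_1,p_2,p_3)\mapsto(p_1+\ii p_2,\,p_3)$. Vectors $z\in\CC^N$ are columns, $z^*$ is the conjugate transpose, and all norms are Euclidean.
\end{remark}

\subsection{The complete descriptor $\Phi^\star$}

\begin{definition}[Configurations and their data]\label{def:conf}
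Let $N\ge2$. A \emph{labeled configuration} $(r,Z)$ consists of a tuple $r\in\Conf_N(\R^3)$ of $N$ distinct points and a vector $Z\in\R^N$ of types. The group $\SE(3)$ of \emph{proper motions} $p\mapsto Qp+t$, with $Q\in\SO(3)$ and $t\in\R^3$, moves the points, and $S_N$ relabels points and types together. Put
\[
D_{jk}=\norm{r_j-r_k}^2,\qquad V_{jabc}=\det[\,r_a-r_j,\ r_b-r_j,\ r_c-r_j\,].
\]
The \emph{data} of $(r,Z)$ is the vector $(D,V,Z)\in W=\R^{N^2+N^4+N}$. A permutation $\sigma$ acts on $W$ by applying $\sigma^{-1}$ to every atom index.
\end{definition}

\begin{definition}[The descriptor; \citealp{khorana2024}]\label{def:star}
A \emph{separating family} is a polynomial map $q\colon W\to\R^M$, for some finite $M$, such that $q(x)=q(x')$ if and only if $x'=\sigma x$ for some $\sigma\in S_N$. Given one, set $\Phi^\star(r,Z)=q(D,V,Z)$.
\end{definition}

\subsection{Uniqueness}

\begin{theorem}[Uniqueness up to $\SE(3)\times S_N$]\label{thm:unique}
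Separating families exist. For any one of them and any labeled configurations $(r,Z)$ and $(r',Z')$, we have $\Phi^\star(r,Z)=\Phi^\star(r',Z')$ if and only if there are $(Q,t)\in\SE(3)$ and $\sigma\in S_N$ such that
\[
r'_j=Q\,r_{\sigma^{-1}(j)}+t\quad\text{and}\quad Z'_j=Z_{\sigma^{-1}(j)}\qquad\text{for all }j.
\]
\end{theorem}

\begin{proof}
\emph{Existence.} Let $q(x)$ list the coefficients of
\begin{equation}\label{eq:orbit}
P_x(y)=\prod_{\sigma\in S_N}\norm{y-\sigma x}^2
\end{equation}
as a polynomial in $y\in W$. These are finitely many polynomials in $x$, and relabeling $x$ only permutes the factors. Conversely, $q(x)=q(x')$ gives $P_x(x')=P_{x'}(x')=0$, so $x'=\sigma x$ for some $\sigma$.

\emph{Invariance.} Let $q$ be any separating family. Proper motions preserve $D$ and $V$, and a relabeling moves $(D,V,Z)$ within its $S_N$-orbit. Neither changes $\Phi^\star$.

\emph{Step 1 (alignment).} Suppose $\Phi^\star(r,Z)=\Phi^\star(r',Z')$. After a relabeling, the two configurations have the same data $(D,V,Z)$. Let $\ell=\sqrt{D_{12}}>0$, and move each configuration by a proper motion\footnote{Translate $r_1$ to $0$ and apply the rotation with rows $v,\ u\times v,\ u$, where $u=(r_2-r_1)/\ell$ and $v$ is a unit vector orthogonal to $u$. Do the same for $r'$.} so that
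\[
r_1=r'_1=(0,0),\qquad r_2=r'_2=(0,\ell)\qquad\text{in }\CC\times\R.
\]
Write $r_j=(z_j,h_j)$ and $r'_j=(w_j,h'_j)$. Turning $r'$ about the vertical axis through an angle $\theta$ multiplies the number $s=z^*w$ by $e^{\ii\theta}$, so we may also assume that $s$ is real and $s\ge0$.

\emph{Step 2 (reading the data).} Since $r_1=0$, we have $\langle r_j,r_k\rangle=\frac12(D_{1j}+D_{1k}-D_{jk})$ and $V_{1jk2}=\det[r_j,r_k,r_2]=\ell\operatorname{Im}(\bar z_jz_k)$. Also $\langle r_j,r_k\rangle=\operatorname{Re}(\bar z_jz_k)+h_jh_k$. Hence
\begin{equation}\label{eq:read}
h_j=\frac{\langle r_j,r_2\rangle}{\ell},\qquad
\bar z_jz_k=\langle r_j,r_k\rangle-h_jh_k+\ii\,\frac{V_{1jk2}}{\ell}.
\end{equation}
The same formulas hold for $r'$, with the same $D$ and $V$. So $h=h'$ and $zz^*=ww^*$, and taking traces gives $\norm{z}=\norm{w}$.

\emph{Step 3 (conclusion).} We have $s^2=s\bar s=z^*(ww^*)z=z^*(zz^*)z=\norm{z}^4$. Thus $s=\norm z^2$, and
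\[
\norm{z-w}^2=\norm{z}^2+\norm{w}^2-2s=0 .
\]
A relabeling and proper motions have therefore made $(r,Z)$ and $(r',Z')$ equal.
\end{proof}

\begin{remark}[Why no cases arise]\label{rem:cases}
The argument of $\bar z_jz_k$ is the dihedral angle from atom $j$ to atom $k$ about the axis through atoms $1$ and $2$. Its modulus is the product of their distances from that axis. The angle is undefined when either atom lies on the axis, but the product is then just $0$. Passing to the mirror image conjugates $zz^*$; the matrix is real for a coplanar configuration and zero for a collinear one. The proof never needs to know which situation it is in, because its only nonconstant denominator is $\ell$, which is positive on all of $\Conf_N(\R^3)$.
\end{remark}

\begin{remark}[What the proof reads]
Once the labels agree, the only volumes used are those of the $\binom{N-2}{2}$ tetrahedra containing atoms $1$ and $2$. Distinctness of the atoms enters only through $r_1\ne r_2$.
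\end{remark}

\section{Comparison with earlier proofs}
\label{section:comparison}
The geometric content of Theorem~\ref{thm:unique} is that equal labeled data $(D,V)$ force congruence by a proper motion. Below are the three shortest earlier routes to this fact that we know, with their citations unpacked. Table~\ref{tab:compare} summarizes them.

\begin{table}[h]
\centering
\small
\caption{What each route needs in order to pass from equal data $(D,V)$ to a proper motion.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
route & construction of the motion & reflections & separate case \\
\midrule
Gram matrix & isometry of spans, then extension to $\R^3$ & yes & coplanar \\
bisector planes & induction over the atoms & yes & coplanar \\
moving frame & choice of an independent pair, change of basis & no & collinear \\
\midrule
Section~\ref{section:core} & one fixed axis and one phase & no & none \\
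\bottomrule
\end{tabular}
\end{table}

\textbf{Gram matrix}~~This is the route of \citet{khorana2024}. After centering, one shows that $\sum_j c_jr_j\mapsto\sum_j c_jr'_j$ is a well-defined isometry between the spans, and extends it over the orthogonal complements. The extension may reverse orientation. In that case one deduces that $V=0$, that the points lie in a plane, and that composing with the reflection in this plane gives a proper motion.

\textbf{Bisector planes}~~The isometry can instead be built one atom at a time. An unmatched atom is reflected onto its target in their perpendicular bisector plane, which is shown to contain every atom already matched \citep[Chapter~I.2]{bridson1999}. This trades the linear algebra for an induction. The number of reflections may be odd, so the whole orientation argument is still required.

\textbf{Moving frame}~~Two independent position vectors $u,v$ give a basis $u,v,u\times v$. One matches this basis to its counterpart by a rotation and recovers each point from its inner products with the basis \citep{hordan2024}. No reflection is needed. The pair must, however, be chosen to suit the configuration, and collinear configurations, which have no such pair, need their own argument. The cited work goes on to prove a stronger result about efficient pooling; we compare only its geometric step.

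\textbf{Permutations}~~For the existence of $q$, \citet{khorana2024} cite the finiteness theorem of \citet{noether1916}. The known shortcut takes the coefficients of a product of linear forms over the group and matches the linear factors of two such products \citep{kemper2024}. Over $\R$ the matching can be skipped, because the zero set of \eqref{eq:orbit} is the orbit itself.

\section{Discussion}
The uniqueness of $\Phi^\star$ follows from the law of cosines, one $3\times3$ determinant, and arithmetic with complex numbers. The earlier proofs are also elementary once unpacked, and the gain is the one recorded in Table~\ref{tab:compare}: there is no isometry to extend, no induction, no orientation to correct, and no degenerate shape to treat separately.

The argument has two limitations. It is specific to three dimensions, the setting of the theorem, because it uses that the plane orthogonal to an axis is a copy of $\CC$. In addition, the family defined by \eqref{eq:orbit} is explicit but has degree up to $2\cdot N!$, so it is not a practical descriptor. For separating invariants of low degree see \citet{hordan2026}, and for efficient complete architectures see \citet{hordan2024} and \citet{dym2026}.

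\end{document}
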